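# Value-at-Risk Constraints with Many Heavy-Tailed Assets: Exact Rates of Empirical Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** Kaňková (2013) showed that a Value-at-Risk constraint with a separable loss can be estimated at almost the root-$N$ rate, with no condition on the tails. We determine how much of this remains true for a long-only portfolio of $n$ arbitrarily dependent assets whose tails are bounded by $t^{-\nu}$. For $1<\nu<2$ we find the worst-case error of the empirical constraint up to constant factors, jointly in $n$, the sample size $N$, a tolerance in the loss threshold and a bound on the portfolio densities. For $\nu>2$ we do so for zero tolerance, a fixed density bound, $n\le N^\nu$ and large $N$. If the densities are also bounded below near the quantile, exact rates follow for the empirical minimal Value-at-Risk. With bounded densities, $1<\nu<2$ and $n\le N^\nu$, this rate is the smaller of $n^{1/(\nu+1)}N^{-1/2}$ and $(n/N^\nu)^{1/(2\nu+1)}$.

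**Keywords** Value-at-Risk, probability constraints, empirical estimates, heavy tails, lower bounds, random rounding
**JEL classification** C44, G11
**AMS classification** 90C15, 62G30

## 1. Introduction

Consider, on a complete probability space, a vector $\xi=(\xi_1,\dots,\xi_n)$ of $n\ge2$ asset returns with distribution function $F$. A portfolio is a point of $X=\{x\in R^n:x\ge0,\ \sum_kx_k=1\}$. Its loss $L_x=-\xi\cdot x$ has distribution function $F_x$ and Value-at-Risk $VaR_\alpha(x)=\min\{u:F_x(u)\ge\alpha\}$, where $\alpha\in(0,1)$. We study the constraint set and the smallest attainable risk,

$$X_F(u,\alpha)=\{x\in X:F_x(u)\ge\alpha\},\qquad \varphi(F)=\inf_{x\in X}VaR_\alpha(x). \tag{1}$$

Their estimates $X_{F^N}(u,\alpha)$ and $\varphi(F^N)$ use the empirical distribution function $F^N$ of $N$ observations.

Kaňková (2013) presents both the Value-at-Risk constraint and the portfolio problem as motivating examples. Her Theorem 3 treats the constraint for separable losses $g_i(x)-\xi_i$, where it reduces to one-dimensional quantiles. It gives every rate $N^{-\beta}$, $\beta<1/2$, regardless of the tails. Her Theorem 5 allows marginal tails of order $t^{-\nu}$, $1<\nu<2$, but only deterministic constraints. We ask how far these results extend to the portfolio loss, which is not separable.

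Three kinds of bounds are available for this purpose.

(i) Vapnik–Chervonenkis theory bounds the error in the level $\alpha$ by a multiple of $\sqrt{n/N}$ for every distribution. Luedtke and Ahmed (2008) allow tolerances in both $\alpha$ and $u$, and their sample size is also at least linear in $n$.

(ii) For bounded returns and a tolerance $\gamma$ in $u$, margin bounds give the order $\gamma^{-1}\sqrt{(\log n)/N}$ (Schapire et al. 1998; Koltchinskii and Panchenko 2002). Lower bounds for that setting are due to Grønlund et al. (2019).

(iii) For light-tailed classes with bounded densities, Bartl and Mendelson (2023) bound the uniform error of the empirical distribution functions. Dirksen et al. (2022) obtain sharp estimates for the related problem of Gaussian hyperplane tessellations.

Oliveira and Thompson (2017) allow heavier tails but exclude probability constraints, and Bartl and Tangpi (2020) consider convex risk measures.

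Assuming $P\{|\xi_k|>t\}\le t^{-\nu}$, we prove matching upper and lower bounds for (1). Table 1 shows the resulting worst-case order $r$ of $|\varphi(F^N)-\varphi(F)|$. It assumes $2\le n\le N^\nu$ and that every portfolio has a density bounded below near its quantile. For $\nu>2$ it also assumes $N\ge1+\nu\log N$. We write

$$n_0=N^{\nu/(3\nu-2)},\qquad n_1=N^{(\nu+1)/(2\nu)},\qquad n_2=N^{(2\nu+2)/(3\nu+2)}.$$

**Table 1.** Worst-case rate of the empirical minimal Value-at-Risk

| Tails | Upper bound on densities | Assets | $r$ |
|---|---|---|---|
| $1<\nu<2$ | none | $n\le n_0$ | $(n/N)^{1/2}$ |
| | | $n_0<n\le n_1$ | $(n^{2-\nu}/N)^{1/(\nu+2)}$ |
| | | $n>n_1$ | $(n/N^\nu)^{1/(2\nu+1)}$ |
| $1<\nu<2$ | fixed | $n\le n_1$ | $n^{1/(\nu+1)}N^{-1/2}$ |
| | | $n>n_1$ | $(n/N^\nu)^{1/(2\nu+1)}$ |
| $\nu>2$ | fixed | $n\le n_2$ | $n^{(\nu+2)/(4\nu+4)}N^{-1/2}$ |
| | | $n>n_2$ | $\max\{(N^{-1}\log(en/n_2))^{\nu/(3\nu+2)},\ (n/N^\nu)^{1/(2\nu+1)}\}$ |

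Thus the tail index governs the estimation error, even though Value-at-Risk ignores the size of extreme outcomes. The upper bound in the first row is the classical one from (i). To our knowledge the other rows are new. As $\nu\to\infty$, the last two rows produce the orders $n^{1/4}N^{-1/2}$ and $N^{-1/3}$, up to a logarithm, in line with the light-tailed results in (iii).

**Remark 1.** *Replacing a convex combination by a random sparse one is Maurey's idea (Pisier 1981), applied to margins by Schapire et al. (1998). Chaining with weighted union bounds appears in Audibert and Bousquet (2007). The paired events in Proposition 2 adapt a classical device for lower bounds (Devroye and Lugosi 1995). The additional work here is to control the rounding error on a heavy-tailed sample without losing logarithms, and to construct distributions that attain the bounds.*

## 2. Definitions and auxiliary assertions

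Let $\nu>1$, $\nu\ne2$, $B\in[4,\infty]$ and $\gamma\in[0,1/2]$, with $1/\infty=0$. Put $\bar\alpha=\min(\alpha,1-\alpha)$, and fix $\vartheta\in(0,\bar\alpha/2]$ and $\tau\in(0,1/2]$. We use the following assumptions, of which A.1 holds throughout.

- **A.1** The observations $\xi^1,\dots,\xi^N$ are independent with distribution function $F$.
- **A.2** $P\{|\xi_k|>t\}\le t^{-\nu}$ for all $t>0$ and all $k$.
- **A.3** Every $L_x$, $x\in X$, has a density, and this density is at most $B$.
- **A.4** For every $x\in X$, the density is at least $\vartheta$ within distance $\tau$ of $VaR_\alpha(x)$.

We write $\mathsf E_Ng$ for the sample mean of $g$, and $\Delta_Ng=\mathsf E_Ng-\mathsf E_Fg$. Unless stated otherwise, constants $C$ depend only on $\nu$, and constants $c>0$ only on $\nu$ and $\alpha$.

**Definition 1.** *For a fixed threshold $u\in R$, the error of the empirical constraint at tolerance $\gamma$ is*

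$$D(\gamma)=\sup_{x\in X}\max\{F^N_x(u)-F_x(u+\gamma),\ F_x(u-\gamma)-F^N_x(u),\ 0\}.$$

If $D(\gamma)\le\delta$, then

$$X_F(u-\gamma,\alpha+\delta)\subset X_{F^N}(u,\alpha)\subset X_F(u+\gamma,\alpha-\delta). \tag{2}$$

**Definition 2.** *For $x\in X$ and real $m\ge1$, the rounding of $x$ at level $m$ is the random vector $y$ with independent coordinates such that $my_k\in\{\lfloor mx_k\rfloor,\lfloor mx_k\rfloor+1\}$ and $\mathsf Ey_k=x_k$. It is independent of $\xi$ and of the sample.*

The symbols $P_y,\mathsf E_y$ refer to the rounding alone. The vector $y$ need not lie in $X$, but we still write $L_y=-\xi\cdot y$. Put $\bar m=\min(m,n)$ and $w_k=\min(1,mx_k)$. Then

$$P_y\{y_k\ne0\}=w_k,\qquad \sum_kw_k\le\bar m,\qquad \mathsf E_y|y_k-x_k|^\beta\le w_km^{-\beta}\quad(\beta\ge2). \tag{3}$$

To each point $y$ of the nonnegative grid with step $1/m$, assign the weight

$$H_m(y)=1+n\log(1+m/n)+m\|y\|_1\log(1+n/m).$$

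Summing geometric series gives $\sum_ye^{-H_m(y)}\le1$. The mean $h(m)=\mathsf E_yH_m(y)$ does not depend on $x$, increases with $m$, and satisfies

$$h(m)\le Cm\log(en/m)\quad(m\le n),\qquad h(m)\le Cn\log(em/n)\quad(m\ge n). \tag{4}$$

**Lemma 1.** *Let $\{g_a\}$ be a countable family of functions with $|g_a|\le1$. Let $H_a\ge1$ and $\sum_ae^{-H_a}\le1$. There is a random variable $\Theta$ with $\mathsf E\Theta\le C$ such that, for all $a$,*

$$|\Delta_Ng_a|\le\Theta\Big(\sqrt{H_a\mathsf E_Fg_a^2/N}+H_a/N\Big).$$

**Proof.** By Bernstein's inequality, $|\Delta_Ng_a|$ exceeds $\sqrt{2z\mathsf E_Fg_a^2/N}+2z/N$ with probability at most $2e^{-z}$. Take $z=tH_a$ with $t\ge1$ and sum over $a$. The smallest admissible $\Theta$ then satisfies $P\{\Theta>2t\}\le2e^{1-t}$. □

**Lemma 2.** *Let $1\le m\le n$, and let $0\le g_k\le b$ and $\mathsf E_Fg_k\le\mu$ for $k=1,\dots,n$. With the supremum taken over $w\in[0,1]^n$ such that $\sum_kw_k\le m$,*

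$$\mathsf E\sup_w\sum_kw_k\mathsf E_Ng_k\le2m\mu+bm\log(en/m)/N.$$

**Proof.** The variables $A_k=N\mathsf E_Ng_k/b$ satisfy $\mathsf Ee^{A_k}\le e^{2N\mu/b}$. For $z=2N\mu/b+\log(n/m)$ we have $\sum_kw_kA_k\le mz+\sum_ke^{A_k-z}$. The last sum has mean at most $m$. □

The next lemma bounds the number of observations that a portfolio can move by means of outliers.

**Lemma 3.** *Let A.2 hold, $T=N^{1/\nu}$ and $t>0$. Then*

$$\mathsf E\sup_{x\in X}\#\Big\{i:\sum_kx_k|\xi^i_k|1\{|\xi_k^i|>T\}>t\Big\}\le C(nNt^{-\nu})^{1/(\nu+1)}.$$

**Proof.** Let $N_k$ be the number, and $S_k$ the sum, of the values $|\xi^i_k|$ that exceed $T$. Fix $A>0$. Discard each observation $i$ such that $|\xi_k^i|>T$ for some $k$ with $S_k>A$. Over the remaining observations, the sums in the statement add up to at most $A$. The count is therefore at most

$$A/t+\sum_kN_k1\{S_k>A\}.$$

Let $\pi_k=P\{|\xi_k|>T\}\le1/N$. Assets with $\pi_k=0$ contribute nothing. Given $N_k=j$, the event $S_k>A$ requires one of the $j$ values to exceed $A/j$, so it has conditional probability at most $j^{1+\nu}A^{-\nu}/\pi_k$. Also $P\{N_k=j\}\le N\pi_k/j!$ for $j\ge1$. Hence $\mathsf EN_k1\{S_k>A\}\le CNA^{-\nu}$. Choose $A=(nNt)^{1/(\nu+1)}$. □

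We now estimate the rounding error. Define

$$\sigma_m=\frac{\bar m^{1/\min(\nu,2)}}{m},\qquad R(m,t)=\mathsf E\sup_{x\in X}\mathsf E_NP_y\{|L_x-L_y|>t\}.$$

**Lemma 4.** *Let A.2 hold, $m\ge1$ and $t>0$.*

(i) *For every $x\in X$, $P\{|L_x-L_y|>t\}\le C(\sigma_m/t)^\nu$.*

(ii) *If $m\ge n$, then $R(m,t)\le C(\sigma_m/t)^\nu$.*

(iii) *If $m\le n$ and $N^{1/\nu}\le Kmt$, then, with $C$ depending also on $K$,*

$$R(m,t)\le C\Big[\Big(\frac{\sigma_m}t\Big)^\nu+\frac{m\log(en/m)}N+\Big(\frac n{(Nt)^\nu}\Big)^{1/(\nu+1)}\Big].$$

**Proof.** Put $a=mt/\sqrt{\bar m}$ and $\psi(z)=\min(z^2,|z|^{2\nu})$. We claim that for $z\in R^n$ and $T\in(0,\infty]$,

$$P_y\{|(x-y)\cdot z|>t\}\le\frac C{\bar m}\sum_{|z_k|\le T}w_k\psi(z_k/a)+\sum_{|z_k|>T}w_k+1\Big\{\sum_{|z_k|>T}x_k|z_k|>t/3\Big\}. \tag{5}$$

Rosenthal's inequality states that $\mathsf E|\sum Z_k|^\beta\le C_\beta[(\sum\mathsf EZ_k^2)^{\beta/2}+\sum\mathsf E|Z_k|^\beta]$ for independent centred variables and $\beta\ge2$. With (3) and Hölder's inequality it gives, for any index set $I$,

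$$\mathsf E_y\Big|\sum_{k\in I}(x_k-y_k)z_k\Big|^\beta\le\frac{2C_\beta t^\beta}{\bar m}\sum_{k\in I}w_k|z_k/a|^\beta .$$

Apply Markov's inequality at $t/3$, with $\beta=2\nu$ for the coordinates $|z_k|\le\min(a,T)$ and with $\beta=2$ for those with $a<|z_k|\le T$. The remaining coordinates all have $y_k=0$, except with probability at most $\sum_{|z_k|>T}w_k$. This proves (5).

Let $\nu>2$ and take $T=\infty$. Integrating A.2 gives $\mathsf E\psi(\xi_k/a)\le Ca^{-\nu}=C(\sigma_m/t)^\nu$, which proves (i). For (ii), first replace every $w_k$ by 1.

Let $\nu<2$ and take $T=mt$. The first two terms of (5) total at most $C\sum_kw_k\min(1,z_k^2/T^2)$, whose mean at $z=\xi$ is at most $C\bar mT^{-\nu}$. The mean of the third term is at most $CmT^{-\nu}$ by Markov's inequality, and at most $nT^{-\nu}$ by the union bound. Since $\bar mT^{-\nu}=(\sigma_m/t)^\nu$, this proves (i). The whole right side of (5) is at most $C\sum_k\min(1,z_k^2/T^2)$, which does not depend on $x$. This proves (ii).

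For (iii), take $T=N^{1/\nu}$. The first two terms of (5) total at most $C\sum_kw_kg_k(z)$, where

$$g_k(z)=m^{-1}\psi(z_k/a)1\{|z_k|\le T\}+1\{|z_k|>T\}\le K^2+1.$$

If $\nu<2$, then $\mathsf E_Fg_k\le CT^{2-\nu}/(mt)^2+1/N\le C/N$. If $\nu>2$, then $\mathsf E_Fg_k\le C(\sigma_m/t)^\nu/m+1/N$. Apply Lemma 2 to these terms and Lemma 3 to the third. □

## 3. Problem analysis

We begin with the upper bound. One may think of $p$ as the probability mass that a change of portfolio can carry across the threshold, and of $s$ as the distance it must travel.

**Proposition 1.** *Let A.2 and A.3 hold, and suppose that $\nu<2$ or $\gamma=0$. Let $0<p\le1$, $s=\max(\gamma,p/B)$ and $K\ge1$. The following bounds hold with $C$ depending only on $\nu$ and $K$.*

(i) *If $n\le Np$ and $\sigma_n\le Ksp^{1/\nu}$, then $\mathsf ED(\gamma)\le C\sqrt{np/N}$.*

(ii) *If some $m\in[1,n]$ satisfies*

$$\sigma_m\le Ksp^{1/\nu},\quad m\log(en/m)\le KNp,\quad N^{1/\nu}\le Kms,\quad n\le K(Ns)^\nu p^{\nu+1}, \tag{6}$$

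*then $\mathsf ED(\gamma)\le Cp$.*

**Proof.** In case (i) put $m=n$ and $\delta=\sqrt{np/N}\le p$. In case (ii) put $\delta=p$. Let $g=\max(\gamma,\delta/B)$. Then $g\ge s\delta/p>0$, and A.3 gives $D(\gamma)\le D(g)+\delta$.

*Smoothing.* Let $f$ equal 1 on $(-\infty,u+g/3]$, equal 0 on $[u+2g/3,\infty)$, and be linear in between. If $|L_x-L_y|\le g/3$, then

$$1\{L_x\le u\}\le f(L_y)\le1\{L_x\le u+g\}.$$

Let $J\ge0$ be the least integer with $2^J\ge(p/\delta)^2$, so that $J=0$ in case (ii). Put $m_j=2^jm$ for $j_0\le j\le J$, where $m_{j_0}\in[1,2)$. Let $y^j$ be independent roundings of $x$ at these levels. Then

$$\mathsf E\sup_x[F_x^N(u)-F_x(u+g)]_+\le\mathsf E\sup_x|\mathsf E_y\Delta_Nf(L_{y^J})|+2R(m_J,g/3). \tag{7}$$

In case (i), Lemma 4(ii) gives $R(m_J,g/3)\le Cp(2^{-J}p/\delta)^\nu\le C\delta$. In case (ii) the same bound $C\delta$ follows from Lemma 4(iii) and (6).

*Variances.* Put $v_j=\sup_x\mathsf E(f(L_x)-f(L_{y^j}))^2$. If $s=\gamma$, then $\gamma>0$ and so $\nu<2$. Integrating Lemma 4(i) gives

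$$v_j\le\sup_x\mathsf E\min\{1,\,9(L_x-L_{y^j})^2/\gamma^2\}\le C(\sigma_{m_j}/\gamma)^\nu .$$

Otherwise $s=p/B$. For every $t>0$,

$$|f(L_x)-f(L_y)|\le1\{|L_x-L_y|>t\}+f(L_x-t)-f(L_x+t).$$

By Lemma 4(i) and A.3, the right side has mean at most $C(\sigma_{m_j}/t)^\nu+2Bt$. Optimizing $t$ gives $v_j\le C(B\sigma_{m_j})^{\nu/(\nu+1)}$.

Both bounds can be written as $v_j\le CV_j$, where

$$V_j=p\Big(\frac{\sigma_{m_j}}{sp^{1/\nu}}\Big)^{\rho},$$

with $\rho=\nu$ in the first case and $\rho=\nu/(\nu+1)$ in the second. Since $\sigma_{m_{j_0}}\ge1/2$, we have $V_{j_0}\ge1$. In both cases $\lambda=\rho\,(1-1/\min(\nu,2))$ is less than 1, and

$$V_j\le Cp\,2^{\lambda|j|}\quad(j\le0),\qquad V_j\le Cp\,2^{-\rho j}\quad(0\le j\le J). \tag{8}$$

*Chaining.* Write $f(L_{y^J})$ as $f(L_{y^{j_0}})$ plus the increments $f(L_{y^j})-f(L_{y^{j-1}})$. Apply Lemma 1 to the initial terms with weights $H_{m_{j_0}}$. For each $j$, apply it to the increments, indexed by pairs of grid points, with weights $H_{m_j}+H_{m_{j-1}}$. The resulting variables $\Theta$ do not depend on $x$ or on the roundings.

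Average over the roundings, using the Cauchy–Schwarz inequality and $V_{j-1}\le CV_j$. By (4) and (8),

$$\mathsf E\sup_x|\mathsf E_y\Delta_Nf(L_{y^J})|\le C\sum_{j=j_0}^J\Big(\sqrt{\frac{V_jh(m_j)}N}+\frac{h(m_j)}N\Big)\le C\sqrt{\frac{pm\log(en/m)}N}+C(1+J)^2\frac{m\log(en/m)}N .$$

In case (ii) this is at most $Cp$ by (6). In case (i) it is at most $C\delta$, because $n/N=\delta^2/p$ and $(1+J)^2\le Cp/\delta$.

The difference $F_x(u-g)-F_x^N(u)$ is treated in the same way, with $f$ shifted to the left by $g$. □

We turn to lower bounds. In our examples all assets have the same loss, except on an event of small probability $q$, on which their losses form a vector $\zeta$. From now on, $\kappa\le\bar\alpha/8$ is a sufficiently small positive constant depending only on $\nu$ and $\alpha$.

**Definition 3.** *Let $0<q\le\kappa$ and $\eta>0$. A random vector $\zeta\in R^n$ is a test vector with parameters $(q,\eta)$ if*

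(a) *$qP\{|\zeta_k|>t\}\le t^{-\nu}$ for all $t\ge1$ and all $k$;*

(b) *every $\zeta\cdot x$, $x\in X$, has a density that is at most $B/(2q)$;*

(c) *$P\{\zeta\cdot x\le\gamma\}\le1/2$ for all $x\in X$;*

(d) *for independent copies $\zeta^i$ and an independent binomial $(N,q)$ variable $M$,*

$$\mathsf E\max_{x\in X}\#\{i\le M:\zeta^i\cdot x\le0\}\ge Nq/2+2N\eta .$$

**Lemma 5.** *Suppose that a test vector with parameters $(q,\eta)$ exists. Then there are distributions $F$ and $\tilde F$ satisfying A.2 and A.3 such that*

(i) *$F_x(\gamma)\le\alpha-\eta$ for all $x\in X$;*

(ii) *$\tilde F$ satisfies A.4, and $\varphi(\tilde F)\ge\max\{\min(\gamma,\eta),\eta/B\}$;*

(iii) *for a sample from either distribution, the empirical constraint set with threshold 0 and level $\alpha$ is nonempty with probability at least $N\eta^2/(1+N\eta^2)$.*

**Proof.** Condition (d) forces $\eta\le q/4$. Define $b\in(0,1)$ by $(1-q)b+q/2=\alpha-\eta$. With probability $b$, let $Y$ be uniform on $[-1,0]$. Otherwise let it be uniform on $[1/2,1]$ for $F$, and on $[0,1]$ for $\tilde F$. Let $-\xi$ equal $\zeta$ with probability $q$, and $(Y,\dots,Y)$ otherwise.

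Then (a) gives A.2. By (b), all portfolio densities are at most $2+B/2\le B$. Condition (c) gives (i).

Under $\tilde F$, every portfolio density is at least $\bar\alpha-\kappa\ge\vartheta$ on $[-1,1]$. Moreover,

$$\tilde F_x(-1/2)\le\alpha/2+\kappa<\alpha,\qquad 1-\tilde F_x(1/2)\le(1-\alpha)/2+\kappa<1-\alpha .$$

Every $VaR_\alpha(x)$ therefore lies in $[-1/2,1/2]$, and A.4 holds. We also have $\tilde F_x(v)\le\alpha-\eta+v$ for $0\le v\le\gamma$, and $\tilde F_x(v)\le\alpha-\eta+Bv$ for $v>0$. This proves (ii).

Let $S=\max_x\#\{i:-\xi^i\cdot x\le0\}$. By (d), $\mathsf ES\ge N(\alpha+\eta)$. Replacing one observation changes $S$ by at most 1, so the Efron–Stein inequality gives $\operatorname{Var}S\le N$. Cantelli's inequality yields $P\{S\ge N\alpha\}\ge N\eta^2/(1+N\eta^2)$. □

**Proposition 2.** *Let $1/N\le p\le1$ and $0<s\le1/2$. Suppose that*

$$s\ge\max(\gamma,p/B),\qquad s\min(n,Np)\le(n/p)^{1/\nu}.$$

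*Then there is a test vector with $q=\kappa p$ and $\eta=\frac\kappa{16}\min(p,\sqrt{np/N})$.*

**Proof.** Put $Z=((n-1)/q)^{1/\nu}$. Draw independently a label $U$ uniform on $\{2,\dots,n\}$, a fair sign, and $W$ uniform on $[-s,0]$. Define

$$\zeta_k=\begin{cases}W+3s-Z\,1\{U=k\}&\text{if the sign is }+,\\ W+Z\,1\{U=k\}&\text{if the sign is }-.\end{cases}$$

For $1\le t<2$, condition (a) holds if $\kappa\le2^{-\nu}$. For $t\ge2$, the event $|\zeta_k|>t$ requires $U=k$ and $t<Z$, and $q/(n-1)=Z^{-\nu}$. So (a) holds in this range too. The density of $\zeta\cdot x$ is at most $1/s\le B/p$, which gives (b).

Given $U=k$ and the sign, the probability of $\zeta\cdot x\le s$ is $Zx_k/s-1$ for the sign $+$ and $2-Zx_k/s$ for the sign $-$, each clipped to $[0,1]$. These two numbers sum to 1, which proves (c).

For (d), let $M_k^\pm$ count the copies with label $k$ and the given sign. Put $d=\lceil\min(n,Np)\rceil\le2\min(n,Np)$. For small $\kappa$,

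$$Z\ge(2\kappa)^{-1/\nu}(n/p)^{1/\nu}\ge3sd.$$

For any $I\subset\{2,\dots,n\}$ with $|I|\le d$, we may therefore give weight $3s/Z$ to each asset in $I$ and the remaining weight to asset 1. This portfolio has nonpositive loss on at least

$$\sum_kM_k^-+\sum_{k\in I}(M_k^+-M_k^-)$$

copies. The first sum has mean $Nq/2$. Let $\Gamma_d$ be the maximum of the second sum over such sets $I$, and let $\Gamma=\sum_k(M_k^+-M_k^-)_+$.

Put $\mu=Nq/(n-1)$. The variable $M_k^+-M_k^-$ is symmetric, with second moment $\mu$ and fourth moment at most $\mu+3\mu^2$. By Hölder's inequality, its absolute mean is at least $\mu/\sqrt{1+3\mu}$. Hence

$$\mathsf E\Gamma\ge\tfrac14\min\big(Nq,\sqrt{(n-1)Nq}\big).$$

If $Np\ge n$, then $\Gamma_d=\Gamma$ and $\mathsf E\Gamma_d\ge\frac\kappa4\sqrt{nNp}$.

If $Np<n$, then $\mathsf E\Gamma\ge Nq/4$. Whenever $\Gamma_d<\Gamma$ we have $\Gamma_d\ge d$ and $\Gamma\le M$. Thus $\Gamma-\Gamma_d\le(M-d)_+\le M(M-1)/d$, and the last expression has mean at most $\kappa Nq\le Nq/8$.

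In both cases $\mathsf E\Gamma_d\ge2N\eta$. □

For $\nu>2$ we need a second example, in which all assets fluctuate on the rare event.

**Proposition 3.** *Let $\gamma=0$, $1\le m\le n$, $p=m^{-\nu/(2\nu+2)}$ and $H=m\log(en/m)$. If $H\le2Np$, then there is a test vector with $q=\kappa p$ and $\eta=c\sqrt{pH/N}$.*

The proof is in the Appendix.

## 4. Main results

For $1<\nu<2$ define

$$\varepsilon=\min\left\{1,\ \sqrt{\frac nN},\ \max\left[\sqrt{\frac{n^{2-\nu}}{\gamma^\nu N}},\Big(\frac n{\gamma^\nu N^\nu}\Big)^{\frac1{\nu+1}}\right],\ \frac{(B^{\nu/2}n)^{\frac1{\nu+1}}}{\sqrt N},\ \Big(\frac{B^\nu n}{N^\nu}\Big)^{\frac1{2\nu+1}}\right\}. \tag{9}$$

Terms containing $\gamma=0$ or $B=\infty$ are read as $+\infty$.

**Theorem 1.** *Let $1<\nu<2$, $n\ge2$, $N\ge1$, $0\le\gamma\le1/2$ and $4\le B\le\infty$.*

(i) *Under A.2 and A.3, $\mathsf ED(\gamma)\le C\varepsilon$ for every threshold $u$.*

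(ii) *There is a distribution $F$ satisfying A.2 and A.3 such that*

$$X_F(\gamma,\alpha-c\varepsilon)=\emptyset,\qquad P\{X_{F^N}(0,\alpha)\ne\emptyset\}\ge c .$$

*The constants do not depend on $n$, $N$, $\gamma$ or $B$.*

Thus $\varepsilon$ is the exact order of the level correction needed in (2). With a correction that is a small multiple of $\varepsilon$, the empirical problem can be feasible although even the relaxed true problem is not.

**Proof.** Let $p$ be the largest number in $(0,1]$ such that

$$\min(n,Np)\,s\le(n/p)^{1/\nu},\qquad\text{where }s=\max(\gamma,p/B). \tag{10}$$

We first check that $\varepsilon=\min(p,\sqrt{np/N})$. This expression increases with $p$. Also $p=\min(1,p_\gamma,p_B)$, where $p_\gamma$ and $p_B$ give equality in (10) with $s=\gamma$ and $s=p/B$, respectively. The value 1 gives the first two terms of (9).

For $p_\gamma$, the cases $Np_\gamma\ge n$ and $Np_\gamma<n$ give the two expressions in square brackets. The first case applies for small $n$, and the expressions agree at the transition. Since $1-\nu/2<1/(\nu+1)$, the applicable one is always the larger. In the same way $p_B$ gives the last two terms of (9). Since $1/(\nu+1)>1/(2\nu+1)$, the applicable one is now the smaller.

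We prove (i) in three cases.

If $p=1$, we use the classical bound $C\sqrt{V/N}$ for the expected uniform deviation over a class of sets of Vapnik–Chervonenkis dimension $V$ (Boucheron et al. 2013, Chapter 13). For half-spaces, $V=n+1$. Together with $D(\gamma)\le1$, this gives (i).

If $p<1$, equality holds in (10). If moreover $Np\ge n$, then $\sigma_n=sp^{1/\nu}$, and Proposition 1(i) applies. Note that here $np=n^{2-\nu}s^{-\nu}\ge1$.

If $p<1$ and $Np<n$, then $n=(Ns)^\nu p^{\nu+1}$. Put $m=N^{1/\nu}/s\ge1$. Then $(Np)^{\nu+1}=nm^\nu$, so $m<Np<n$ and

$$m\log(en/m)\le Cm(n/m)^{1/(\nu+1)}=CNp,\qquad(\sigma_m/s)^\nu=m/N\le p .$$

Hence (6) holds, and Proposition 1(ii) applies. Note that here $Np\ge N^{1/\nu}\ge\sqrt N$.

In all three cases $Np\ge1$ and $N\varepsilon^2\ge1$. Part (ii) now follows from (10), Proposition 2 and Lemma 5. If $\gamma=0$ and $B=\infty$, apply Proposition 2 with any sufficiently small $s>0$. □

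**Theorem 2.** *Let $\nu>2$, $\gamma=0$, $4\le B<\infty$, $2\le n\le N^\nu$ and $N\ge1+\nu\log N$. Then both assertions of Theorem 1 hold with $\varepsilon$ replaced by the rate $r$ in the last two rows of Table 1. The constant $C$ may now depend on $B$.*

**Proof.** Suppose that $n\le n_2$, and put $p=n^{-\nu/(2\nu+2)}$ and $s=p/B$. Then $n\le Np$, $\sigma_n=Bsp^{1/\nu}$ and $r=\sqrt{np/N}\ge N^{-1/2}$. Proposition 1(i) gives the upper bound. Proposition 3 with $m=n$, followed by Lemma 5, gives the lower bound.

Suppose that $n>n_2$. Put $\ell=\log(en/n_2)$, so that $1\le\ell\le1+\nu\log N\le N$. Define

$$m=(N/\ell)^{\frac{2\nu+2}{3\nu+2}},\qquad p_1=(\ell/N)^{\frac\nu{3\nu+2}},\qquad p_2=(n/N^\nu)^{\frac1{2\nu+1}} .$$

Then $r=\max(p_1,p_2)\in[N^{-1/3},1]$ and $1\le m\le n$. Direct computation gives

$$\sigma_m=p_1^{1+1/\nu},\qquad m\ell=Np_1,\qquad\ell\le\log(en/m)\le2\ell,\qquad mp_1=(N/\ell)^{\frac{\nu+2}{3\nu+2}} .$$

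Since $(\nu+2)/(3\nu+2)>1/\nu$ for $\nu>2$, we also have $N^{1/\nu}\le Cmp_1$. Thus (6) holds with $p=r$, $s=r/B$ and $K$ depending on $\nu$ and $B$. This proves the upper bound.

If $r=p_1$, the lower bound follows from Proposition 3 with this $m$, and Lemma 5. If $r=p_2$, use Proposition 2 with $p=p_2$ and $s=p_2/4$ instead. It applies because $Np_2^2=(n/p_2)^{1/\nu}$. Since $n>n_2\ge n_1$, we have $Np_2\le n$, and so $\eta=\kappa p_2/16$. □

**Theorem 3.** *Let $2\le n\le N^\nu$. Suppose either that $1<\nu<2$ and $4\le B\le\infty$, or that $\nu>2$, $4\le B<\infty$ and $N\ge1+\nu\log N$. Let $r$ be given by Table 1, whose first three rows correspond to $B=\infty$.*

(i) *Under A.2–A.4, for $0<t\le\tau$,*

$$P\{|\varphi(F^N)-\varphi(F)|>t\}\le\frac{Cr}{\vartheta t}.$$

(ii) *There is a distribution $F$ satisfying A.2–A.4 such that*

$$P\{\varphi(F^N)\le\varphi(F)-cr\}\ge c .$$

*When $B$ is finite, the constants may depend on it.*

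**Proof.** Take $\gamma=0$ if $B<\infty$, and $\gamma=r/2$ if $B=\infty$. For $\nu<2$ we claim that (9) is then of order $r$.

For finite $B$ this is immediate. For $B=\infty$, the right side of (9) is nonincreasing in $\gamma$, and it equals $\gamma$ at

$$\min\Big\{1,\ \sqrt{n/N},\ \max\big[(n^{2-\nu}/N)^{1/(\nu+2)},(n/N^\nu)^{1/(2\nu+1)}\big]\Big\}.$$

Comparing exponents shows that this number is $r$, with transitions at $n_0$ and $n_1$. Halving $\gamma$ multiplies (9) by a factor between 1 and 2, which proves the claim. Theorems 1 and 2 now give $\mathsf ED(\gamma)\le Cr$ in all cases.

(i) We may assume $t\ge r$, so that $\gamma\le t/2$. First take $u=\varphi(F)-t$. By A.4, $F_x(u+\gamma)\le\alpha-\vartheta t/2$ for every $x$. Hence $\varphi(F^N)\ge u$ unless $D(\gamma)\ge\vartheta t/2$.

Next take $u=\varphi(F)+t$, and choose $x$ with $VaR_\alpha(x)\le\varphi(F)+t/4$. Then $F_x(u-\gamma)\ge\alpha+\vartheta t/4$. Hence $\varphi(F^N)\le u$ unless $D(\gamma)\ge\vartheta t/4$. Apply Markov's inequality at both thresholds.

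(ii) The proofs of Theorems 1 and 2 provide a test vector with $\eta\ge cr$ and $N\eta^2\ge c$. Take the distribution $\tilde F$ of Lemma 5. Its optimal value is at least $cr$, while its empirical optimal value is at most 0 with probability at least $c$. □

**Remark 2.** *By Lemma 5(iii), the probability in Theorem 3(ii) tends to 1 whenever $Nr^2\to\infty$. In the examples, underestimation of the risk by order $r$ is then the typical outcome.*

## 5. Conclusion

For a fixed number of assets, and with densities bounded below near the quantile, the root-$N$ behaviour of separable Value-at-Risk constraints carries over to portfolio losses. Its independence of the tails is lost as the number of assets grows. Theorems 1–3 give the exact worst-case dependence on both quantities in the ranges stated there.

The lower bounds concern the empirical estimate, and the extremal distributions depend on $n$ and $N$. They do not exclude better rates for other estimators or for independent assets. We have not treated the boundary case $\nu=2$, nor $\nu>2$ with a positive tolerance or unbounded densities.

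## Appendix

**Proof of Proposition 3.** We use two known results.

- For integers $1\le j<n$, there are at least $(n/(4j))^{j/2}$ subsets of $\{1,\dots,n\}$ of size $j$ whose pairwise intersections have fewer than $j/2$ elements (Foucart and Rauhut 2013, Lemma 10.12).
- If $t^1,\dots,t^Q\in[-1,1]^M$ have pairwise Euclidean distances at least $a$, and $\epsilon_i$ are independent fair signs, then $\mathsf E\max_l\sum_i\epsilon_it^l_i\ge c_0\min(a\sqrt{\log Q},a^2)$ for an absolute constant $c_0>0$ (Talagrand 1993).

Let $G_0,\dots,G_n$ be independent standard normal variables, and put

$$\zeta_k=p\,(G_0+\sqrt m\,G_k).$$

Since $q\,\mathsf E|\zeta_k|^\nu\le C\kappa p^{\nu+1}m^{\nu/2}=C\kappa$, condition (a) holds for small $\kappa$. Each $\zeta\cdot x$ is centred normal with variance at least $p^2$. This gives (b) and (c).

For (d), put $j=\lceil m/16\rceil\le m$. There is a family $\mathcal I$ of at least two sets of size $j$, with pairwise intersections of size at most $j/2$ and with $\log|\mathcal I|\ge cH$. For $n\ge16$ this follows from the first result, because $n/(4j)\ge\max(2,n/(4m))$. For $n<16$ take the singletons.

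Let $x^I$ be the equally weighted portfolio on $I\in\mathcal I$. For distinct $I$ and $I'$, the correlation of $\zeta\cdot x^I$ and $\zeta\cdot x^{I'}$ is at most

$$\frac{1+m/(2j)}{1+m/j}\le\frac34 .$$

Their signs therefore differ with probability at least $\arccos(3/4)/\pi>1/5$.

Fix a value $M\ge1$. Put $t_i^I=1$ if $\zeta^i\cdot x^I\le0$, and $t_i^I=-1$ otherwise. The count in (d) for $x^I$ equals $M/2+\frac12\sum_it_i^I$.

If $M\ge100$, select $Q=\min(|\mathcal I|,\lfloor e^{M/100}\rfloor)$ of the sets. By Hoeffding's inequality, two given sign vectors differ in fewer than $M/10$ places with probability at most $e^{-M/50}$. So with probability at least $1/2$, every pair differs in at least $M/10$ places. If $M<100$, select $Q=2$ sets. Their sign vectors differ with probability at least $1/5$.

In either case $\log Q\ge c\min(H,M)$, and with probability at least $1/5$ all pairwise distances are at least $\sqrt M/5$. Because $\zeta$ is symmetric, the array $(t_i^I)$ has the same distribution as $(\epsilon_it_i^I)$. The expected maximum over the signs $\epsilon_i$ is always nonnegative, so the second result gives

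$$\mathsf E\Big[\max_I\sum_{i\le M}t_i^I\ \Big|\ M\Big]\ge c\min(M,\sqrt{MH}).$$

Finally, $\mathsf EM=\kappa Np\ge\kappa H/2\ge\kappa/2$. The Paley–Zygmund inequality gives $P\{M\ge\kappa Np/2\}\ge c$. The left side of (d) is therefore at least $Nq/2+c\sqrt{NpH}$, as required. □
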